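\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lev}{\mathrm{lev}}
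\newcommand{\wid}{\mathrm{wid}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Jhat}{\widehat J}
\newcommand{\what}{\widehat w}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\eps}{\epsilon}

\title{Reward-Free RL in Linear Markov Decision Processes is Harder\\
When Failure is Rare, but Not When Reward is Rare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $d$-dimensional linear MDP, finding an $\eps$-optimal policy takes about
$d^2/\eps^2$ episodes in the worst case, whether or not the reward is known
during exploration. We ask whether this equivalence extends to tasks whose
optimal value is near an end of its range, where faster rates are possible. The
two ends behave differently. Up to logarithms and powers of the horizon, if the
optimal value is at most $v\gtrsim\eps$, then reward-free and reward-aware RL
both have sample complexity $d^2v/\eps^2$. If instead the optimal policy loses at
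most $L$ of the available reward, reward-aware RL has sample complexity
$d^2(L+\eps)/\eps^2$, while reward-free RL has sample complexity
$d^2\sqrt{L+\eps}/\eps^2$ whenever $d\ge\log\frac1{L+\eps}$. On tasks that can be
solved perfectly, hiding the reward thus changes the rate from $\eps^{-1}$ to
$\eps^{-3/2}$. The price of hiding it is unbounded even for fixed dimension and
horizon. One algorithm attains both reward-free rates, for all rewards at once
and with no lower-order term, though not in polynomial time. Its main ingredient
is a least-squares estimator whose weights depend on the next state.
\end{abstract}

\section{Introduction}
How much does an agent lose by exploring before it knows its task?
\emph{Reward-free} reinforcement learning (RL) makes the question precise. The
agent collects data without a reward function, and must later return a
near-optimal policy for any reward it is given. The benchmark is
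\emph{reward-aware} RL, where the reward is known from the start. In tabular MDPs
the worst-case price of not knowing the reward is a factor of the number of
states \cite{jin20rf}. In linear MDPs, Wagenmaker, Chen, Simchowitz, Du and
Jamieson \cite{wag22rf} proved that there is no price, apart from logarithms and
powers of the horizon $H$: both problems take about $d^2/\eps^2$ episodes.

That comparison is decided by tasks whose optimal value lies in the middle of its
range $[0,H]$. Many tasks of interest lie at the ends. In a sparse-reward task,
even the best policy rarely reaches the goal, and the optimal value is close to
$0$. In a safety task, the best policy rarely or never fails, and the optimal
value is close to $H$. Such tasks call for a very small $\eps$, and a
reward-aware learner can solve them at rates as fast as $1/\eps$. To our
knowledge, no reward-free guarantee for linear MDPs improves on $1/\eps^2$ at
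either end.

We determine the reward-free rate at both ends (Table~\ref{tab}). The conclusion
is that \textbf{\emph{not knowing the reward costs nothing when reward is rare,
and costs a factor of $1/\sqrt{L+\eps}$ when failure is rare}}, where $L$ is the
amount by which the optimal value falls short of $H$. The gap already appears at
horizon two. It is exponential in $d$ when $L=0$ and $\eps=e^{-d}$, and for every
large enough fixed $d$ it tends to infinity as $L,\eps\to0$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Rare reward & Rare failure & Perfectly solvable\\
 & $V_0^\star\le v$ & $V_0^\star\ge H-L$ & $V_0^\star=H$\\
\midrule
Reward-aware & $d^2v/\eps^2$ & $d^2(L+\eps)/\eps^2$ & $d^2/\eps$\\
Reward-free & $d^2v/\eps^2$ & $d^2\sqrt{L+\eps}/\eps^2$ & $d^2/\eps^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Minimax sample complexities, up to logarithms and powers of $H$, for
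$400\eps\le v\le 1/2$ and $e^{-d}\le L+\eps\le c$. We prove the upper and lower
bound in every entry.}
\label{tab}
\end{table}

The two ends differ for a simple reason. A rare reward is rare under \emph{every}
policy, so data collected for other tasks has low variance for this task too. A
failure that the best policy avoids may be common under the policies that solve
other tasks. What limits the damage is that all tasks share one next-state
distribution. A state that few tasks avoid adds noise to few tasks. A state that
many tasks avoid can be studied, with little noise, in the episodes run for those
tasks. We turn this into an estimator that solves a separate weighted regression
for each next state.

\section{Related Work}
Three lines of work are closest to ours.

\paragraph{Reward-Free Exploration.}
Jin et al.\ \cite{jin20rf} formulated the problem for tabular MDPs. Recent
tabular results include the sharp lower bound of \cite{ridel26} and the study of
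finitely many known rewards in \cite{chen26}. For linear MDPs \cite{jin20lin},
the first bounds scaled as $d^3/\eps^2$ \cite{wang20,zanette20}. Our starting
point is \cite{wag22rf}, which gives an efficient algorithm using
$\Ot(d^2H^5/\eps^2+d^{9/2}H^6/\eps)$ episodes and a reward-aware lower bound of
$\Omega(d^2H^2/\eps^2)$. Hu, Chen and Huang \cite{hu23} improved the leading term
to $\Ot(d^2H^4/\eps^2)$ and proved a lower bound of $\Omega(d^2H^3/\eps^2)$.
These bounds do not depend on the optimal value of the task.

\paragraph{First-Order and Small-Loss Bounds.}
For a single task, bounds that shrink with the optimal value are known in tabular
\cite{zanette19} and linear \cite{wag22fo} MDPs. They are used inside the
exploration routines of \cite{jin20rf,wag22rf}, but do not carry over to the
final guarantees. Bounds that shrink with the optimal loss appear in
\cite{lee20,foster21,wang23,ayoub24,bakhtiari26}, and the last of these stresses
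the difference between the two kinds of bound. See \cite{zhao26} for
variance-aware learning of one task in a linear MDP. Fast reward-aware rates are
therefore expected. We prove the version we need because the comparison requires
the exact dependence on $d$.

\paragraph{Tools We Build On.}
Our first subroutine is an elimination method in the tradition of
\cite{jiang17,jin21,chen22}. It uses pairwise tests similar to those of
\cite{baraud17}, and measures error by the triangular discrimination as in
\cite{foster21}. Our second subroutine uses outlier removal \cite{dunagan04}, a
leave-one-out bound on leverage scores \cite{cohen15}, and boosting
\cite{freund97}. The lower bound applies the van Trees inequality \cite{gill95}
to quadratic bandit problems like those of \cite{shamir13}.

\section{Preliminaries}
\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and
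$\|x\|_A^2=x^\top Ax$. The letter $c$ denotes a positive absolute constant that
may change between occurrences. The notation $\Ot$ omits constants and powers of
the logarithms of $d$, $H$, $1/\eps$, $1/\kappa$ and $\log(4/\delta)$.

\subsection{Markov Decision Processes}
An episodic MDP has states $\cS$, actions $\cA$, horizon $H$, a fixed initial
state $s_1$, unknown kernels $P_h(\cdot\mid s,a)$ and rewards
$r_h(s,a)\in[0,1]$. A policy $\pi$ has value
$V_0^\pi(r)=\E_\pi\sum_{h=1}^Hr_h(s_h,a_h)$. We write $V_0^\star(r)$ for the
optimal value, and $V_h^\star,Q_h^\star$ for the optimal value functions. The
\emph{optimal loss} is
\[
L^\star(r):=H-V_0^\star(r).
\]
A policy is $\eps$-optimal if $V_0^\star(r)-V_0^\pi(r)\le\eps$. A reward-aware
algorithm is given $r$, runs some episodes and returns a policy. A reward-free
algorithm runs its episodes first. It is then given $r$, and returns a policy
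$\pihat(r)$ without further interaction.

\subsection{Linear Function Approximation}
We use the model and normalization of \cite{wag22rf}.

\begin{defn}[Linear MDP \cite{jin20lin}]\label{def:lin}
There are a known map $\phi:\cS\times\cA\to\R^d$ with $\|\phi\|\le1$, and unknown
vectors $\mu_h$ of $d$ signed measures with $\|\,|\mu_h|(\cS)\|\le\sqrt d$, such
that $P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}$. A reward is \emph{linear}
if $r_h(s,a)=\ip{\phi(s,a)}{\theta_h}$ with $\|\theta_h\|\le\sqrt d$.
\end{defn}

The sets $\cS$ and $\cA$ may be infinite. We assume that each linear function of
$\phi(s,\cdot)$ has a maximizing action, chosen measurably in $s$. We abbreviate
$\phi_h=\phi(s_h,a_h)$, $f_w(s,a)=\ip{\phi(s,a)}{w}$ and $\mu_hg=\int g\,d\mu_h$.
The known set
\[
\cW_0=\{w:\|w\|\le\sqrt d,\ 0\le f_w\le1\}
\]
contains every $\theta_h$, every $\mu_hg$ with $g:\cS\to[0,1]$, and a vector
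representing $Q_h^\star/H$.

\section{Main Results}
We give the reward-free algorithm first, then the matching lower bound and the
comparison with reward-aware RL.

\subsection{Upper Bounds on Reward-Free RL}
The algorithm has a resolution parameter $\kappa\in(0,1]$, which is roughly
$d^2H^2$ divided by the number of episodes, and a confidence parameter
$\delta\in(0,1)$.

\paragraph{Discretization.}
Let $\alpha=(\kappa/(2dH\log(4/\delta)))^{C}$ for a large absolute constant $C$.
Every requirement below that $\alpha$ be small holds once $C$ is large enough.
Let $\cW$ and $\Xi$ be maximal $\alpha$-separated subsets of $\cW_0$ and of the
ball of radius $1/\alpha$. Define:
\begin{itemize}
\item $\Pi$, the policies that at each step use the greedy rule of some $f_w$,
$w\in\cW$;
\item $\cF$, the functions $f_w$, $1-f_w$ and $\min\{|f_w-f_{w'}|,|f_\xi|\}$, for
$w,w'\in\cW$ and $\xi\in\Xi$;
\item $\cG$, the functions $s\mapsto f(s,\pi_h(s))$, for $f\in\cF$, $\pi\in\Pi$
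and $h\in[H]$.
\end{itemize}
All functions in $\cF$ and $\cG$ take values in $[0,1]$. The sets $\cW,\cF,\cG$
have log-cardinality $\Ot(d)$, and $\log|\Pi|=\Ot(dH)$. Let $w_h^\star(g)$ be a
point of $\cW$ nearest to $\mu_hg$. The quantities to be estimated are
\[
J(\pi,h,f)=\E_\pi f(s_h,a_h),\qquad\text{and we put}\qquad
\bar J(h,f)=\max_{\pi\in\Pi}J(\pi,h,f).
\]

\begin{defn}[Confidence Systems and Chains]
A \emph{confidence system} $\cC$ assigns a set $\cC_h(g)\subseteq\cW$ to each
$h<H$ and $g\in\cG$. It is \emph{valid} if $w_h^\star(g)\in\cC_h(g)$ for all
$h,g$. A \emph{chain} for $(\pi,h,f)\in\Pi\times[H]\times\cF$ starts from $f_h=f$
and, for $j=h-1,\dots,1$, sets
\[
g_{j+1}(s)=f_{j+1}(s,\pi_{j+1}(s)),\qquad f_j=f_{w_j}\ \text{ for some }
w_j\in\cC_j(g_{j+1}).
\]
Its \emph{value} is $f_1(s_1,\pi_1(s_1))$. We write $J^+(\pi,h,f)$ and
$J^-(\pi,h,f)$ for the largest and smallest values of a chain, and
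$\wid=J^+-J^-$.
\end{defn}

\paragraph{Exploration.}
Algorithm~\ref{alg:main} calls two subroutines, which Section~\ref{sec:sub}
describes. \textsc{Survey} makes the width small for functions that are small
under every policy. \textsc{Refine} then narrows it for pairs of a policy and a
function that is small under that policy. Here $c_1=3\cdot10^5$. If a confidence
set becomes empty, which happens only on a failure event, the algorithm stops.

\begin{algorithm}[h]
\caption{Reward-Free Exploration}\label{alg:main}
\begin{algorithmic}[1]
\State $\cC\gets\textsc{Survey}$; store $\Jhat\gets J^+$, which is never updated
\For{$\eta=1,\frac12,\frac14,\dots$ as long as $\eta^3\ge64c_1^2H^2\kappa$}
  \For{each $h<H$}
    \State $\cT_h\gets$ all $(\pi,g,w,w')$ with $\pi\in\Pi$, $w,w'\in\cC_h(g)$
    and $g=f(\cdot,\pi_{h+1}(\cdot))$
    \Statex \hspace{6em} for some $f\in\cF$ with $J^+(\pi,h+1,f)\le4\eta^2$
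    \State $\Acc_h\gets\textsc{Refine}(h,\eta,\cT_h)$
  \EndFor
  \State $\cC_h(g)\gets\cC_h(g)\cap\Acc_h(g)$ for all $h,g$
\EndFor
\State \Return $\cC$
\end{algorithmic}
\end{algorithm}

\paragraph{Planning.}
Given a linear reward $r$, round each $\theta_h$ to a nearest point of $\cW$, and
call the resulting reward $\bar r_h$. Using the final confidence system, return
\begin{equation}\label{eq:plan}
\pihat(r)\in\arg\max_{\pi\in\Pi}\ \sum_{h=1}^H
\max\bigl\{J^-(\pi,h,\bar r_h),\ 1-J^+(\pi,h,1-\bar r_h)\bigr\}.
\end{equation}

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg:main} runs $\Ot\bigl(dH^2(d+\log\frac1\delta)/\kappa\bigr)$
episodes. With probability at least $1-\delta$, for all linear rewards $r$ at
once,
\[
V_0^\star(r)-V_0^{\pihat(r)}(r)\le c\cdot\min\Bigl\{
H\sqrt{\kappa V_0^\star(r)}+H\kappa,\ \
H^{7/4}\kappa^{1/2}L^\star(r)^{1/4}+H^{7/3}\kappa^{2/3}\Bigr\}.
\]
\end{thm}

The algorithm needs no prior knowledge of $V_0^\star(r)$. Taking
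$\kappa=c\eps^2/(H^2(v+\eps))$ or $\kappa=c\eps^2/(H^{7/2}\sqrt{L+\eps})$ with a
small $c$ gives the following.

\begin{cor}\label{cor:upper}
Let $\eps\in(0,1]$, $v,L\in[0,H]$ and $D=d(d+\log\frac1\delta)$. With probability
at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\Ot(DH^4(v+\eps)/\eps^2)$ reward-free episodes give $\eps$-optimal
policies for all linear $r$ with $V_0^\star(r)\le v$;
\item[(b)] $\Ot(DH^{11/2}\sqrt{L+\eps}/\eps^2)$ reward-free episodes do so for
all linear $r$ with $L^\star(r)\le L$.
\end{enumerate}
\end{cor}

\begin{rem}[Computation and $H$ Dependence]
At $v=H$, part (a) recovers the leading term of \cite{wag22rf} without their
$d^{9/2}H^6/\eps$ term. Unlike their algorithm, ours enumerates exponentially
large sets, so our upper bounds are statements about sample complexity only. We
have not optimized the powers of $H$.
\end{rem}

\subsection{Lower Bounds and the Comparison with Reward-Aware RL}
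The square root in Corollary~\ref{cor:upper}(b) cannot be removed. This remains
true if the learner is shown a list of candidate rewards in advance and is tested
on only one of them.

\begin{thm}\label{thm:lower}
There are absolute constants $c,d_0>0$ such that the following holds for
$d\ge d_0$, $H\ge2$, $L\ge0$ and $\eps>0$ with $L+\eps\le c$. There are a family
of $d$-dimensional linear MDPs with a common feature map, and a list of at most
$(L+\eps)^{-1/2}$ linear rewards, each with $L^\star(r)=L$ in every member of the
family. Suppose that a reward-free algorithm runs at most $K$ episodes, and that
for each member and each listed reward it returns an $\eps$-optimal policy with
probability at least $0.99$. Then
\[
K\ge c\cdot\frac{d^2\,(L+\eps)^{1/2+4/d}}{\eps^2}.
\]
In particular $K\ge ce^{-4}d^2\sqrt{L+\eps}/\eps^2$ whenever
$d\ge\log\frac1{L+\eps}$.
\end{thm}

The next theorem supplies the first row of Table~\ref{tab}.

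\begin{thm}\label{thm:aware}
(a) Given $\eps\in(0,1]$, $L\in[0,H]$ and a linear reward with $L^\star(r)\le L$,
there is a reward-aware algorithm that finds an $\eps$-optimal policy with
probability at least $1-\delta$ in $\Ot(DH^4(L+\eps)/\eps^2)$ episodes.

(b) Let $d\ge d_0$ and $H\ge2$. A reward-aware algorithm with success probability
$0.99$ needs $cd^2(L+\eps)/\eps^2$ episodes on tasks with $L^\star(r)\le L$, if
$L+\eps\le c$. It needs $cd^2v/\eps^2$ episodes on tasks with
$V_0^\star(r)\le v$, if $400\eps\le v\le1/2$.
\end{thm}

For fixed $d\ge d_0$ and $H=2$, perfectly solvable tasks therefore take
$\Ot(1/\eps)$ episodes when the reward is known and $\Omega(\eps^{-3/2+4/d})$
when it is hidden. No function of $d$ and $H$ bounds the ratio.

\begin{rem}[Nonlinear Rewards]
To serve a finite class $\mathcal R$ of arbitrary rewards, add each $r_h$ and
$1-r_h$ to $\cF$, and allow the greedy rules of $r_h+Hf_w$ in $\Pi$. The proof of
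Theorem~\ref{thm:upper} is unchanged, with $\delta/|\mathcal R|$ in place of
$\delta$. If nonlinear rewards are allowed, Theorem~\ref{thm:lower} holds without
the term $4/d$ (see Appendix~\ref{app:lower}). The exponent $3/2$ is then exact
in every fixed dimension $d\ge d_0$.
\end{rem}

\section{Estimating Rare Events in Linear MDPs}\label{sec:sub}
We begin with an informal account of the exponent.

\begin{exmp}[Keys and Hazards]\label{ex}
There are $N$ hazard states. An action consists of one of $N$ keys and a control.
Under key $j$, hazard $j$ has probability of order $\eps$, while a typical other
hazard has probability of order $1/N$. Task $j$ is to avoid hazard $j$. This
requires key $j$ and the right control, which moves the probability of the hazard
by about $\eps$. A learner that knows $j$ detects this effect in $1/\eps$
episodes. A learner that does not know $j$ can try every key, which takes
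$N/\eps$ episodes. Or it can measure the effect under the wrong keys, against a
variance of $1/N$, which takes $1/(N\eps^2)$ episodes. At $N=\eps^{-1/2}$ both
options cost $\eps^{-3/2}$. The keys fit in constant dimension, because a matrix
of squared distances has a zero diagonal and constant rank.
\end{exmp}

\subsection{The \textsc{Survey} Subroutine}
For a transition $(s,a,s')$, a function $g\in\cG$ and $w,w'\in\cW$, let
\[
Z(g,w,w')=\frac{f_{w'}(s,a)-f_w(s,a)}{f_{w'}(s,a)+f_w(s,a)+\alpha}
\Bigl(g(s')-\frac{f_w(s,a)+f_{w'}(s,a)}2\Bigr).
\]
This is the evidence for $w'$ against $w$. Let $Z_{t,h}$ be its value on the
step-$h$ transition of episode $t$. With
$\beta=c\,(d\log\frac1\alpha+\log\frac1\delta)$ for a large $c$, the confidence
system before episode $k$ is
\begin{equation}\label{eq:conf}
\cC_h(g)=\Bigl\{w\in\cW:\ \sum_{t<k}Z_{t,h}(g,w,w')\le\beta
\text{ for all }w'\in\cW\Bigr\}.
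\end{equation}
Let $K_1$ be the least positive integer with
$K_1>544H^2d\beta\log(1+4K_1/\kappa)/\kappa$.

\begin{algorithm}[h]
\caption{\textsc{Survey}}
\begin{algorithmic}[1]
\For{$k=1,\dots,K_1$}
  \State form $\cC$ by \eqref{eq:conf}, and put
  $u(h,f)=\kappa+\max_{\pi\in\Pi}J^+(\pi,h,f)$
  \If{some $(\pi,h,f)$ has $\wid(\pi,h,f)>\sqrt{\kappa\,u(h,f)}$}
     run $\pi$ for one episode
  \Else\ \Return $\cC$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:survey}
With probability at least $1-\delta/2$, \textsc{Survey} returns a valid
confidence system such that, for all $(\pi,h,f)\in\Pi\times[H]\times\cF$,
\[
\wid(\pi,h,f)\le2\sqrt{\kappa(\bar J(h,f)+\kappa)},\qquad
|\Jhat(\pi,h,f)-J(\pi,h,f)|\le3\sqrt{\kappa(\bar J(h,f)+\kappa)} .
\]
\end{thm}

\subsection{Regression with Next-State Weights}
Fix a step $h<H$, a scale $\eta\in[\kappa^{1/3},1]$ and a distribution $\lambda$
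on $\Pi\times\cG$. Put $\tau=\kappa/d^2$, and let $n=\Ot(d/\kappa)$ be the least
integer with $n\ge\frac{2d}\kappa\bigl(1+\log(1+\frac{n+1}\tau)\bigr)$. A
\emph{batch} draws $2n$ independent pairs $(\pi^l,g^l)\sim\lambda$ and runs each
$\pi^l$ once. It records the feature $\phi^l$ at step $h$ and the state $s^l$ at
step $h+1$.

The first $n$ samples provide ordinary covariates. For a set $I$ of indices, let
$\Lambda_I=\tau\,\mathrm{Id}+\sum_{l\in I}\phi^l(\phi^l)^\top$. Call $I$
\emph{$\eta$-flat} if $\|\phi^l\|^2_{\Lambda_I^{-1}}\le\eta$ for all $l\in I$. A
union of $\eta$-flat sets is $\eta$-flat. Let $I$ be the largest $\eta$-flat
subset of $[n]$, and put
\[
\lev(x)=\|x\|^2_{\Lambda_I^{-1}},\qquad a(x)=\frac{\kappa}{\kappa+\lev(x)} .
\]
Each of the other $n$ samples receives weight at the states that its own task
tries to avoid:
\[
\omega_l(s)=\begin{cases}\eta\,\one\{l\in I\},&l\le n,\\
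a(\phi^l)\,g^l(s),&l>n,\end{cases}
\qquad
M(s)=\eta\tau\,\mathrm{Id}+\sum_{l=1}^{2n}\omega_l(s)\,\phi^l(\phi^l)^\top .
\]
For every $g\in\cG$, define an estimate of $\mu_hg$ and an error radius by
\begin{equation}\label{eq:est}
\begin{gathered}
y_l(g)=\omega_l(s^l)\,g(s^l)\,M(s^l)^{-1}\phi^l,\qquad
\what(g)=\sum_{l=1}^{2n}y_l(g),\\
\Sigma(g)=\eta\Lambda_I^{-1}+\sum_{l=1}^{2n}y_l(g)y_l(g)^\top,\qquad
\rho(x,g)=\|x\|_{\Sigma(g)} .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:batch}
(a) For each fixed $x\in\R^d$ and $g\in\cG$, we have
$|\ip{x}{\what(g)-\mu_hg}|\le41\rho(x,g)$ with probability at least $0.9$.

(b) Suppose that $\E_\pi g(s_{h+1})\le5\eta^2$ on the support of $\lambda$. Then,
in expectation over the batch,
\[
\E_{(\pi,g)\sim\lambda}\,\E_\pi\min\{1,\rho(\phi_h,g)\}\le9\sqrt{\kappa\eta}.
\]
\end{lem}

The usual least-squares radius for a batch of this size is of order
$\sqrt\kappa$. The weights save a factor of $\sqrt\eta$, on average over tasks.

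\subsection{The \textsc{Refine} Subroutine}
\textsc{Refine} turns this average guarantee into one for every task, by giving
more weight to tasks whose radius is still large. It must therefore estimate
$\E_\pi\rho$ for policies that it never runs. It does so with $\Jhat$, using two
devices. First, it caps the radius by $|f_w-f_{w'}|$, which will be small under
every policy, so that Theorem~\ref{thm:survey} is accurate enough. Second, it
writes the radius as an average over Gaussian directions. This avoids a union
bound over matrices, which would cost a factor of $d$.

Let $\delta'=\delta/(2H(1+\log_2\frac1\kappa))$ and
$T=\lceil25\log(2|\Pi||\cG||\cW|^2(3/\alpha)^d/\delta')\rceil$. Write $[\xi]$ for
a point of $\Xi$ nearest to $\xi$. If $\cT$ is empty, \textsc{Refine} returns
$\Acc(g)=\cW$.

\begin{algorithm}[h]
\caption{\textsc{Refine}$(h,\eta,\cT)$}
\begin{algorithmic}[1]
\State give each target $m=(\pi,g,w,w')\in\cT$ weight $1$
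\For{$t=1,\dots,T$}
  \State let $\lambda_t$ be the normalized weights
  \State run a batch from the $(\pi,g)$-marginal of $\lambda_t$, and form
  $\what_t,\Sigma_t,\rho_t$ by \eqref{eq:est}
  \For{each $m=(\pi,g,w,w')\in\cT$}
    \State $e_t(m)\gets\E_{\xi\sim\mathcal N(0,\Sigma_t(g))}\,
    \Jhat\bigl(\pi,h,\min\{|f_w-f_{w'}|,|f_{[\xi]}|\}\bigr)$
    \If{$e_t(m)>240\sqrt{\kappa\eta}$} double the weight of $m$ \EndIf
  \EndFor
\EndFor
\State \Return for each $g$ the set $\Acc(g)$ of $w\in\cW$ such that, for every
$\|x\|\le1$,
\Statex \hspace{4em} $|\ip{x}{w-\what_t(g)}|\le41\rho_t(x,g)+\kappa$ holds in at
least $3T/4$ rounds
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:refine}
Suppose that $\Jhat$ satisfies the bound of Theorem~\ref{thm:survey}, and that
every $(\pi,g,w,w')\in\cT$ satisfies
\[
\text{\upshape(T1)}\ \ \E_\pi g(s_{h+1})\le5\eta^2,\qquad
\text{\upshape(T2)}\ \ \max_{\pi'\in\Pi}\E_{\pi'}|\ip{\phi_h}{w-w'}|\le\eta .
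\]
Then with probability at least $1-\delta'$, we have $w_h^\star(g)\in\Acc(g)$ for
all $g\in\cG$, and
\[
\E_\pi|\ip{\phi_h}{w-w'}|\le c_1\sqrt{\kappa\eta}
\quad\text{for all }(\pi,g,w,w')\in\cT\text{ with }w,w'\in\Acc(g).
\]
\end{thm}

\subsection{Deriving Theorem~\ref{thm:upper} from the Subroutines}
The first bound of Theorem~\ref{thm:upper} comes from Theorem~\ref{thm:survey},
because $\bar J(h,r_h)\le V_0^\star(r)$. For the second, the epoch at scale
$\eta$ evaluates all expectations of size at most $\eta^2$ to within about
$H\sqrt{\kappa\eta}$. As long as this error is well below $\eta^2$, it identifies
the targets for the next epoch. The process ends at
$\eta\approx(H^2\kappa)^{1/3}$, where the error is about $(H^2\kappa)^{2/3}$.
Appendix~\ref{app:upper} gives the full proof.

\section{Conclusion}
In linear MDPs, the equivalence of reward-free and reward-aware RL extends to
rare rewards and fails for rare failures, where the optimal reward-free rate is
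$d^2\sqrt{L+\eps}/\eps^2$. Three questions remain open. We do not know whether
this rate can be attained in polynomial time. Our bounds do not match in $H$.
Finally, for linear rewards in fixed dimension, we locate the exponent of
$1/\eps$ on perfectly solvable tasks only within $[3/2-4/d,\,3/2]$.

\appendix

\section{Technical Results}

\begin{lem}[Elliptic Potential, Lemma 11 of \cite{abbasi11}]\label{lem:ell}
If $z_t\in\R^d$, $\|z_t\|\le b$ and
$A_k=\nu\,\mathrm{Id}+\sum_{t<k}z_tz_t^\top$ with $\nu>0$, then
$\sum_{k=1}^K\min\{1,\|z_k\|^2_{A_k^{-1}}\}\le2d\log(1+b^2K/(d\nu))$.
\end{lem}

\begin{lem}[van Trees \cite{gill95}]\label{lem:vt}
Let $y\in\R^m$ have independent coordinates with density
$\sqrt m\cos^2(\pi\sqrt m\,t/2)$ on $|t|\le1/\sqrt m$, and let $\zeta$ be
independent of $y$. Given $(y,\zeta)$, let $X$ take finitely many values, with
probabilities $P_{y,\zeta}(\cdot)$ that are polynomials in $y$ and are
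nonnegative near the support of $y$. Every bounded estimator
$\widehat y(X,\zeta)$ satisfies
\[
\E\|\widehat y-y\|^2\ge
\frac{m^2}{\pi^2m^2+\E\|\nabla_y\log P_{y,\zeta}(X)\|^2}.
\]
\end{lem}
\begin{proof}
Let $S$ be the gradient in $y$ of the logarithm of the prior times the
likelihood. A smooth nonnegative function has zero gradient at its zeros, so
outcomes of probability zero can be ignored. Integration by parts gives
$\E\ip{\widehat y-y}{S}=m$. The likelihood score has conditional mean zero, and
each coordinate of the prior has Fisher information $\pi^2m$. Hence $\E\|S\|^2$
is the denominator above. Apply Cauchy--Schwarz.
\end{proof}

Call a chain \emph{true} if $w_j=w_j^\star(g_{j+1})$ for every $j$.

\begin{lem}\label{lem:chain}
(a) For any chain for $(\pi,h,f)$, put $\Delta_j=w_j-w_j^\star(g_{j+1})$. Then
\begin{equation}\label{eq:link}
\bigl|J(\pi,j,f_j)-J(\pi,j+1,f_{j+1})-\E_\pi\ip{\phi_j}{\Delta_j}\bigr|\le\alpha .
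\end{equation}
The true chain has value within $H\alpha$ of $J(\pi,h,f)$. In a valid system,
$J^--H\alpha\le J\le J^++H\alpha$.

(b) For every linear reward $r$ there is $\pi^r\in\Pi$ whose value is within
$2H^2\alpha$ of optimal from every state and step.
\end{lem}
\begin{proof}
(a) We have $J(\pi,j+1,f_{j+1})=\E_\pi\ip{\phi_j}{\mu_jg_{j+1}}$, which gives
\eqref{eq:link}. The value of a chain is $J(\pi,1,f_1)$, so the rest follows by
summing over $j$. (b) Act greedily for some $f_w$ within $\alpha$ of
$Q_h^\star/H$. Each action is then within $2H\alpha$ of the best for $Q_h^\star$,
and these gaps add over at most $H$ steps.
\end{proof}

\section{Analysis of \textsc{Survey}}

\begin{lem}\label{lem:conf}
Run any adaptively chosen policies $\pi^1,\pi^2,\dots$. For $h<H$, $g\in\cG$ and
$w\in\cW$, write $w^\star=w_h^\star(g)$ and
$\Gamma=(f_w-f_{w^\star})^2/(f_w+f_{w^\star}+\alpha)$. With probability at least
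$1-\delta/2$, for all $k\le1/\alpha$ the system \eqref{eq:conf} is valid, and
every $w\in\cC_h(g)$ satisfies
$\sum_{t<k}\E_{\pi^t}\Gamma(s_h,a_h)\le8\beta$.
\end{lem}
\begin{proof}
Let $Z_t=Z_{t,h}(g,w,w^\star)\in[-1,1]$. Given $(s_h,a_h)$, the mean of
$g(s_{h+1})$ is within $\alpha$ of $f_{w^\star}$. So $Z_t$ has conditional mean
at least $\Gamma/2-\alpha$. Since $(x-y)^2\le x+y$ on $[0,1]^2$, its conditional
second moment is at most $\frac32\Gamma$. The inequality $e^{-x}\le1-x+x^2$ on
$[-1,1]$ gives
\[
\E\bigl[e^{-Z_t/6}\mid\text{earlier episodes}\bigr]\le
\exp\bigl(-\tfrac1{24}\E_{\pi^t}\Gamma+\tfrac\alpha6\bigr).
\]
Apply the maximal inequality for nonnegative supermartingales and a union bound.
As $\beta\ge1+6\log(2H|\cG||\cW|/\delta)$, with probability at least $1-\delta/2$,
\[
\sum_{t<k}Z_{t,h}(g,w,w^\star)\ge\frac14\sum_{t<k}\E_{\pi^t}\Gamma-\beta
\qquad\text{for all }h,g,w\text{ and }k\le1/\alpha .
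\]
Since $Z$ is antisymmetric in $(w,w')$, this shows that $w^\star\in\cC_h(g)$. If
$w\in\cC_h(g)$, the left side is at most $\beta$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:survey}]
We have $K_1\le1/\alpha$ and $H\alpha\le\kappa/4$. Work on the event of
Lemma~\ref{lem:conf}. Let $\pi^t$ be the policy of episode $t$, and put
$z_{t,j}=\E_{\pi^t}\phi_j$.

Suppose that episode $k$ is run because of $(\pi^k,h,f)$, and write
$u=u(h,f)\ge\kappa$. Some chain has value more than $\sqrt{\kappa u}/2$ away from
$J(\pi^k,h,f)$. Fix this chain. By \eqref{eq:link},
\begin{equation}\label{eq:viol}
\sum_{j<h}|\ip{z_{k,j}}{\Delta_j}|\ge\sqrt{\kappa u}/4 .
\end{equation}

\paragraph{The chain is small under every policy.}
Take $\pi'\in\Pi$, $j<h$ and $w\in\cC_j(g_{j+1})$. Let $\pi''\in\Pi$ follow
$\pi'$ through step $j$ and $\pi^k$ afterwards. Take $f_h,\dots,f_{j+1}$, then
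$f_w$, and continue with the true chain for $(\pi',j,f_w)$. This is a chain for
$(\pi'',h,f)$, so its value is at most $u-\kappa$. By Lemma~\ref{lem:chain},
$J(\pi',j,f_w)\le u-\kappa+H\alpha$. Applying this to $w_j$ and to
$w^\star=w_j^\star(g_{j+1})$, we get
$\E_{\pi^t}[(f_{w_j}+f_{w^\star})(s_j,a_j)+\alpha]\le2u$ for all $t<k$.

\paragraph{Counting episodes.}
By Cauchy--Schwarz and Lemma~\ref{lem:conf},
\[
\sum_{t<k}\ip{z_{t,j}}{\Delta_j}^2\le2u\sum_{t<k}\E_{\pi^t}\Gamma\le16u\beta .
\]
Let $A_{k,j}=\frac\kappa{4d}\mathrm{Id}+\sum_{t<k}z_{t,j}z_{t,j}^\top$. Since
$\|\Delta_j\|^2\le4d$, we have $\|\Delta_j\|^2_{A_{k,j}}\le17u\beta$. Together
with \eqref{eq:viol} and Cauchy--Schwarz, this gives
\[
\sum_{j<H}\min\bigl\{1,\|z_{k,j}\|^2_{A_{k,j}^{-1}}\bigr\}\ge\frac\kappa{272H\beta}.
\]
If $K$ episodes are run, Lemma~\ref{lem:ell} gives
$K\le544H^2d\beta\log(1+4K/\kappa)/\kappa$. This excludes $K=K_1$, so
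\textsc{Survey} returns.

\paragraph{Accuracy.}
On return, $\wid(\pi,h,f)\le\sqrt{\kappa u}$ for all $(\pi,h,f)$, where
$u=u(h,f)$. Hence
$u-\kappa\le\bar J+H\alpha+\sqrt{\kappa u}\le\bar J+\frac34\kappa+\frac u2$, so
$u\le2\bar J+4\kappa$. This proves the first bound. The second follows from
$|\Jhat-J|\le\wid+H\alpha$.
\end{proof}

\section{Analysis of \textsc{Refine}}

\begin{proof}[Proof of Lemma~\ref{lem:batch}(a)]
Condition on all the triples $(\pi^l,g^l,\phi^l)$. The functions $\omega_l$ and
$M$ are then fixed, and the states $s^l$ are independent with laws
$\ip{\phi^l}{\mu_h}$. Put $Y_l=\ip{x}{y_l(g)}$ and $R=\sqrt{\eta\,\lev(x)}$, so
that $\rho^2:=\rho(x,g)^2=R^2+\sum_lY_l^2$.

\paragraph{Range.}
Since $M(s)\succeq\eta\Lambda_I$, we have
$|x^\top M(s)^{-1}\phi^l|\le\sqrt{\lev(x)\lev(\phi^l)}/\eta$. For $l\in I$,
flatness gives $\omega_l\sqrt{\lev(\phi^l)}\le\eta^{3/2}$. For $l>n$, we have
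$\omega_l\sqrt{\lev(\phi^l)}\le\sqrt\kappa\le\eta^{3/2}$. Hence
\begin{equation}\label{eq:range}
|Y_l|\le R\qquad\text{for all }l .
\end{equation}

\paragraph{Bias.}
By linearity of the kernel,
\begin{align*}
\sum_l\E Y_l&=\int g(s)\,x^\top M(s)^{-1}
\sum_l\omega_l(s)\phi^l(\phi^l)^\top\mu_h(ds)\\
&=\ip{x}{\mu_hg}-\eta\tau\int g(s)\,x^\top M(s)^{-1}\mu_h(ds).
\end{align*}
We have $\eta\tau\|M(s)^{-1}x\|\le\sqrt{\eta\tau}\,\|x\|_{M(s)^{-1}}
\le\sqrt{\tau\,\lev(x)}$. The total variations of the coordinates of $\mu_h$ sum
to at most $d$. So the bias is at most
$d\sqrt{\tau\,\lev(x)}=\sqrt{\kappa\,\lev(x)}\le\rho$.

\paragraph{Deviation.}
Let $V=\sum_l\E Y_l^2$. By \eqref{eq:range}, $\sum_lY_l^2$ has variance at most
$R^2V$. If $V>80R^2$, Chebyshev's inequality gives $\sum_lY_l^2\ge V/2$ with
probability at least $0.95$. So in either case $V\le80\rho^2$ with probability at
least $0.95$. Also $|\sum_l(Y_l-\E Y_l)|^2\le20V$ with probability at least
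$0.95$. On both events the deviation is at most $40\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}(b)]
Let $(\pi^0,g^0,\phi^0)$ be one more independent sample. We must bound
$\E\min\{1,\rho(\phi^0,g^0)\}$.

\paragraph{Step 1: $\E\min\{\eta,\lev(\phi^0)\}\le\kappa$.}
Let $I'$ be the largest $\frac\eta2$-flat subset of $\{0,\dots,n\}$. Starting
from $\{0,\dots,n\}$, repeatedly delete an index $l$ with
$\|\phi^l\|^2_{\Lambda^{-1}}>\eta/2$, where $\Lambda$ is the matrix of the current
set. No index of $I'$ is ever deleted, so the process ends at $I'$. Each deletion
multiplies $\det\Lambda$ by at most $e^{-\eta/2}$. Hence there are at most
$\frac{2d}\eta\log(1+\frac{n+1}\tau)$ deletions.

If $0\in I'$, then $\Lambda_{I'\setminus\{0\}}\succeq\frac12\Lambda_{I'}$. So
$I'\setminus\{0\}$ is $\eta$-flat and is contained in $I$, and
$\lev(\phi^0)\le2\|\phi^0\|^2_{\Lambda_{I'}^{-1}}$. We also have
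$\sum_{l\in I'}\|\phi^l\|^2_{\Lambda_{I'}^{-1}}\le d$. By exchangeability,
\[
\E\min\{\eta,\lev(\phi^0)\}\le\frac{2d\log(1+\frac{n+1}\tau)+2d}{n+1}\le\kappa .
\]

\paragraph{Step 2: $\E[a(\phi^0)\rho(\phi^0,g^0)^2]\le25\kappa\eta$.}
Put $\omega_0(s)=a(\phi^0)g^0(s)$ and
$M_+(s)=M(s)+\omega_0(s)\phi^0(\phi^0)^\top$. By the Sherman--Morrison formula,
$M^{-1}\phi^0=(1+\omega_0\|\phi^0\|^2_{M^{-1}})M_+^{-1}\phi^0$. The scalar factor
is at most $1+\kappa/\eta\le2$. Since $(g^0)^2\le g^0$,
\[
a(\phi^0)\ip{\phi^0}{y_l(g^0)}^2\le
4\,\omega_l^2\,\omega_0\,\bigl((\phi^0)^\top M_+^{-1}\phi^l\bigr)^2,
\]
where every function on the right is evaluated at $s^l$.

Condition on the first $n$ samples and on sample $l$, including $s^l$. The
triples indexed by $B=\{0,n+1,\dots,2n\}\setminus\{l\}$ remain i.i.d., and
$M_+(s^l)$ is symmetric in them. So the index $0$ may be replaced by an average
over $B$. We have $|B|\ge n$ and
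$\sum_{i\in B}\omega_i\phi^i(\phi^i)^\top\preceq M_+$. Therefore
\[
\E\bigl[a(\phi^0)\ip{\phi^0}{y_l(g^0)}^2\bigr]
\le\frac4n\,\E\bigl[\omega_l(s^l)^2\|\phi^l\|^2_{M_+(s^l)^{-1}}\bigr]
\le\frac4{n\eta}\,\E\bigl[\omega_l(s^l)^2\,\lev(\phi^l)\bigr].
\]
The last expectations sum to at most $\eta^2d$ over $l\le n$. For $l>n$, each is
at most $\kappa\,\E g^l(s^l)\le5\kappa\eta^2$. Since $d/n\le\kappa$, the total
over all $l$ is at most $24\kappa\eta$. The remaining term of $a\rho^2$ is
$a(\phi^0)\,\eta\,\lev(\phi^0)\le\kappa\eta$.

\paragraph{Step 3: Conclusion.}
Let $E$ be the event $\lev(\phi^0)\le\eta$. Step 1 gives
$\Prb(E^c)\le\kappa/\eta\le\sqrt{\kappa\eta}$ and $\E[\one_E/a(\phi^0)]\le2$. By
Cauchy--Schwarz and Step 2,
$\E\min\{1,\rho\}\le(1+\sqrt{50})\sqrt{\kappa\eta}\le9\sqrt{\kappa\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Put $\sigma=\sqrt{\kappa\eta}\ge\kappa$. Lemma~\ref{lem:batch} applies to each
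round, conditionally on the earlier rounds. By \eqref{eq:range},
$\|y_l(g)\|\le\tau^{-1/2}$. Hence $\|\what_t(g)\|\le2n/\sqrt\tau$ and
$\Sigma_t(g)\preceq\frac{2n+1}\tau\mathrm{Id}$.

\paragraph{Validity.}
Fix $x$ and $g$. By the Azuma--Hoeffding inequality, the bound of
Lemma~\ref{lem:batch}(a) fails in more than $T/4$ rounds with probability at most
$e^{-0.045T}$. Take a union bound over $g$ and over an $\alpha$-net of the unit
ball of size at most $(3/\alpha)^d$. The failure probability is at most
$\delta'/2$. By the norm bounds above and the choice of $\alpha$, passing from
the net to every $x$, and from $\mu_hg$ to $w_h^\star(g)$, costs at most
$\kappa$. So $w_h^\star(g)\in\Acc(g)$.

\paragraph{The scores are accurate.}
For $m=(\pi,g,w,w')$, let
\[
U_t(m)=\E_\pi\min\{|\ip{\phi_h}{w-w'}|,\ \rho_t(\phi_h,g)\}.
\]
If $\xi\sim\mathcal N(0,\Sigma_t(g))$, then $\ip{x}{\xi}$ is centered normal with
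standard deviation $\rho_t(x,g)$. For a standard normal $G$ and $b,\rho\ge0$,
\[
0.3\min\{b,\rho\}\le\E\min\{b,\rho|G|\}\le\min\{b,\rho\},
\]
because $\Prb(|G|\ge1)\ge0.3$ and $\E|G|\le1$. For $b\le1$, replacing $\xi$ by
$[\xi]$ changes this expectation by at most
$\alpha+\alpha^2\operatorname{tr}\Sigma_t(g)\le\kappa$. By (T2), the functions
passed to $\Jhat$ have $\bar J\le\eta$, so $\Jhat$ errs by at most
$3\sqrt2\,\sigma$ on them. Thus
\begin{equation}\label{eq:score}
0.3\,U_t(m)-6\sigma\le e_t(m)\le U_t(m)+6\sigma .
\end{equation}

\paragraph{No weight is doubled often.}
By \eqref{eq:score}, (T1) and Lemma~\ref{lem:batch}(b), the nonnegative score
$e_t(m)$ has mean at most $15\sigma$ over the batch and $m\sim\lambda_t$. By
Markov's inequality, the expected $\lambda_t$-mass doubled in round $t$ is at
most $1/16$. So the final total weight has mean at most $|\cT|e^{T/16}$. With
probability at least $1-\delta'/2$ it is at most
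$2|\cT|e^{T/16}/\delta'\le e^{T/25+T/16}<2^{T/4}$. Each $m$ then has at least
$3T/4$ \emph{good} rounds, in which its weight is not doubled. In a good round,
\eqref{eq:score} gives $U_t(m)\le820\sigma$.

\paragraph{Concluding the proof.}
Let $m=(\pi,g,w,w')\in\cT$ with $w,w'\in\Acc(g)$, and let $\|x\|\le1$. At least
$T/4$ rounds are good for $m$ and satisfy the acceptance inequality at $x$ for
both $w$ and $w'$. In those rounds $|\ip{x}{w-w'}|\le82\rho_t(x,g)+2\kappa$.
Therefore
\[
|\ip{x}{w-w'}|\le2\kappa+\frac{328}T\sum_{t\text{ good for }m}
\min\{|\ip{x}{w-w'}|,\ \rho_t(x,g)\}.
\]
The set of good rounds does not depend on $x$. Setting $x=\phi_h$ and applying
$\E_\pi$ gives the bound $2\kappa+328\cdot820\,\sigma\le c_1\sigma$.
\end{proof}

\section{Optimal Reward-Free RL}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the number of episodes, then the widths, then the suboptimality.

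\paragraph{Sample complexity.}
There are at most $H(1+\log_2\frac1\kappa)$ calls to \textsc{Refine}. Each uses
at most $2nT=\Ot(d(dH+\log\frac1\delta)/\kappa)$ episodes. Adding $K_1$ gives the
stated bound.

\paragraph{Every call to \textsc{Refine} succeeds.}
Let $\eta_i=2^{-i}$, and let $\cC^i$ be the system after the epoch at scale
$\eta_i$. Suppose that \textsc{Survey} and all earlier calls have succeeded, so
that the current system is valid. Then (T1) holds in epoch $i$, because
$\E_\pi g(s_{h+1})\le4\eta_i^2+H\alpha\le5\eta_i^2$.

In epoch $0$, (T2) is trivial. For a later epoch, take $w,w'\in\cC_h^0(g)$ and
$\pi'\in\Pi$. Change the rule of $\pi'$ at step $h+1$ to the rule that defines
$g$. This does not change the law of $\phi_h$, and it makes $(\pi',g,w,w')$ a
target of epoch $0$, where the condition $J^+\le4$ is vacuous. So
$\E_{\pi'}|\ip{\phi_h}{w-w'}|\le c_1\sqrt\kappa\le\eta_i$, which is (T2). By a
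union bound, everything succeeds with probability at least $1-\delta$. We assume
this from now on.

\paragraph{Widths for small expectations.}
Put $\sigma_i=2c_1\sqrt{\kappa\eta_i}$. The loop condition gives
$H\sigma_i\le\eta_i^2/4$. We prove by induction on $i$:
\begin{quote}
$(\ast_i)$ If $J(\pi,h,f)\le\eta_i^2$, every chain for $(\pi,h,f)$ in $\cC^i$ has
value within $H\sigma_i$ of $J(\pi,h,f)$.
\end{quote}
Fix such a chain. We show by downward induction on $j$ that
$|J(\pi,j,f_j)-J(\pi,h,f)|\le(h-j)\sigma_i$. Suppose this holds at $j+1$. Then
$J(\pi,j+1,f_{j+1})\le2\eta_i^2$. If $i\ge1$, this is at most $\eta_{i-1}^2$, so
$(\ast_{i-1})$ shows that in the system $\cC^{i-1}$,
\[
J^+(\pi,j+1,f_{j+1})\le2\eta_i^2+H\sigma_{i-1}\le3\eta_i^2 .
\]
Hence $(\pi,g_{j+1},w_j,w_j^\star(g_{j+1}))$ is a target of epoch $i$. For $i=0$
this is automatic. Both of its vectors are accepted. By Theorem~\ref{thm:refine}
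and \eqref{eq:link}, link $j$ changes $J$ by at most
$c_1\sqrt{\kappa\eta_i}+\alpha\le\sigma_i$. This proves $(\ast_i)$.

Apply $(\ast_i)$ for the last epoch $i$ with $J(\pi,h,f)\le\eta_i^2$. That epoch
has $\eta_i\le2\max\{\sqrt J,(64c_1^2H^2\kappa)^{1/3}\}$. Confidence sets only
shrink, so in the final system
\begin{equation}\label{eq:wid}
\wid(\pi,h,f)\le c\bigl(H\kappa^{1/2}J(\pi,h,f)^{1/4}+(H^2\kappa)^{2/3}\bigr).
\end{equation}
If no epoch is run, then $H^2\kappa>1/(64c_1^2)$ and \eqref{eq:wid} is trivial.
The width bound of Theorem~\ref{thm:survey} also holds in the final system.

\paragraph{Suboptimality.}
Fix a linear reward $r$, and put
$b_h(\pi)=\min\{\wid(\pi,h,\bar r_h),\wid(\pi,h,1-\bar r_h)\}$. By
Lemma~\ref{lem:chain}(a), the $h$th term of \eqref{eq:plan} lies between
$\E_\pi r_h-2H\alpha-b_h(\pi)$ and $\E_\pi r_h+2H\alpha$. Comparing $\pihat(r)$
with the policy $\pi^r$ of Lemma~\ref{lem:chain}(b),
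\[
V_0^\star(r)-V_0^{\pihat(r)}(r)\le6H^2\alpha+\sum_hb_h(\pi^r)
\le\kappa+\sum_hb_h(\pi^r).
\]
Since $\bar J(h,\bar r_h)\le V_0^\star(r)+\kappa$, Theorem~\ref{thm:survey}
bounds the sum by $2H\sqrt{\kappa(V_0^\star(r)+2\kappa)}$. This gives the first
bound. Next, $\sum_hJ(\pi^r,h,1-\bar r_h)\le L^\star(r)+\kappa$. By
\eqref{eq:wid} and concavity, the sum is also at most
\[
c\bigl(H^{7/4}\kappa^{1/2}(L^\star(r)+\kappa)^{1/4}+H^{7/3}\kappa^{2/3}\bigr).
\]
This gives the second bound, because
$\kappa\le H^{7/4}\kappa^{3/4}\le H^{7/3}\kappa^{2/3}$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We make Example~\ref{ex} precise.

\paragraph{Parameters.}
Let $m=\lfloor(d-7)/2\rfloor$ and $x=L+\eps$, and put
\[
\gamma=\tfrac14x^{1/(m-1)},\qquad p=L/\gamma,\qquad q=50\eps/\gamma .
\]
Then $x/\gamma\le p+q\le200\sqrt x\le1/256$, if $c$ is small and $d_0$ is large.
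Let $n_0=\lfloor(p+q)^{-1/6}\rfloor$ and $N=n_0^3$, so that
$\frac18(p+q)^{-1/2}\le N\le(p+q)^{-1/2}\le x^{-1/2}$.

Let $v_1,\dots,v_N$ list the grid $\{1/n_0,\dots,1\}^3$. At most $26t^2$ grid
points lie at $\ell_\infty$-distance $t/n_0$ from a given one. So
\begin{equation}\label{eq:grid}
\sum_{j\ne i}\|v_i-v_j\|^{-2}\le26N\qquad\text{for every }i .
\end{equation}
Choose unit vectors $u_1,\dots,u_N\in\R^m$ with $\|u_i-u_j\|\ge2\sqrt\gamma$ for
$i\ne j$. They exist because a maximal $2\sqrt\gamma$-separated subset of the
unit ball of $\R^{m-1}$ has at least $(2\sqrt\gamma)^{-(m-1)}=x^{-1/2}$ points,
and lifting it to a hemisphere does not decrease distances.

\paragraph{The MDPs.}
The states are $s_1$, a safe state $b_0$, and hazards $b_1,\dots,b_N$. An action
is a pair $(i,y)$, where $i\in[N]$ and $y$ is in the unit ball of $\R^m$. The
features have two blocks, padded with zeros to dimension $d$:
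\begin{align*}
\phi(s_1,(i,y))&=\tfrac14\bigl(1,v_i,\|v_i\|^2,y,\|y\|^2\,;\ 0,0\bigr),\\
\phi(b_j,(i,y))&=\tfrac12\bigl(0,0,0,0,0\,;\ 1,(1-2\gamma\one\{i=j\})u_i\bigr),
\qquad 0\le j\le N .
\end{align*}
They have norm at most $1$. The unknown parameters are vectors
$y_1^\star,\dots,y_N^\star$ in the unit ball, and
\[
P_1(b_j\mid s_1,(i,y))=\frac{\|v_i-v_j\|^2}{6N}+p+q\|y-y_j^\star\|^2,
\qquad j\in[N].
\]
These probabilities sum to at most $\frac12+4N(p+q)\le\frac34$. The remaining
mass goes to $b_0$, as does every other transition.

To check Definition~\ref{def:lin}, let $e=(4,0,0,0,0;2,0)$, so that
$\ip{\phi}{e}=1$ everywhere. Take
\[
\mu_1(b_j)=4\Bigl(\tfrac{\|v_j\|^2}{6N}+p+q\|y_j^\star\|^2,\ -\tfrac{v_j}{3N},\
\tfrac1{6N},\ -2qy_j^\star,\ q\,;\ 0,0\Bigr),\qquad
\mu_1(b_0)=e-\sum_{j=1}^N\mu_1(b_j).
\]
For $h\ge2$, let $\mu_h$ put the vector $e$ on $b_0$. Each $\mu_1(b_j)$ with
$j\ge1$ has norm $O(1/N)$. So $\|\,|\mu_h|(\cS)\|$ is bounded by an absolute
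constant, which is at most $\sqrt d$ for $d\ge d_0$.

\paragraph{The rewards.}
For $j\in[N]$, let $r^j$ have $\theta_h=e$ for $h\ne2$, and
$\theta_2=(4,0,0,0,0;1,u_j)$. This reward takes values in $[0,1]$, and can fall
below $1$ only at step $2$. At every state other than $b_j$, key $j$ loses
nothing. At $b_j$, key $j$ loses $\gamma$, and key $i\ne j$ loses
$\|u_i-u_j\|^2/4\ge\gamma$. So a policy whose first action is $(i,y)$, possibly
random, loses at least
\[
\gamma p+\gamma q\,\E\|y-y_j^\star\|^2=L+50\eps\,\E\|y-y_j^\star\|^2 .
\]
Playing $(j,y_j^\star)$ throughout loses exactly $L$, so $L^\star(r^j)=L$. Let
$\widehat y_j$ be the mean of the first control $y$ under $\pihat(r^j)$. If that
policy is $\eps$-optimal, then $\|\widehat y_j-y_j^\star\|^2\le1/50$. The success
assumption therefore gives
\begin{equation}\label{eq:mse}
\E\|\widehat y_j-y_j^\star\|^2\le\tfrac1{50}+\tfrac4{100}=0.06
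\qquad\text{for every }j .
\end{equation}

\paragraph{Information.}
Draw the $y_j^\star$ independently from the prior of Lemma~\ref{lem:vt}. We may
assume that exactly $K$ episodes are run. Apply the lemma to $y_j^\star$, where
$X$ is the sequence of step-$2$ states, and $\zeta$ consists of the other
parameters and the random seed of the algorithm. Let $\mathcal I_j$ be the
expected squared norm of the score. By \eqref{eq:mse},
$\mathcal I_j\ge(1/0.06-\pi^2)m^2\ge6m^2$.

The scores of different episodes are martingale differences, so $\mathcal I_j$ is
a sum over episodes. Only the probabilities of $b_j$ and $b_0$ depend on
$y_j^\star$. An episode with first action $(i,y)$ contributes
\[
4q^2\|y-y_j^\star\|^2\Bigl(\frac1{P_1(b_j\mid s_1,(i,y))}
+\frac1{P_1(b_0\mid s_1,(i,y))}\Bigr),
\]
where $0/0=0$. Recall that $\|y-y_j^\star\|^2\le4$. The term for $b_j$ is at most
$16q^2/(p+q)$ if $j=i$, and at most $96q^2N/\|v_i-v_j\|^2$ otherwise. The term
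for $b_0$ is at most $64q^2$. Summing over $j$, and using \eqref{eq:grid} and
$N^2\le1/(p+q)$,
\[
6m^2N\le\sum_j\mathcal I_j\le16Kq^2\Bigl(\frac1{p+q}+156N^2+4N\Bigr)
\le\frac{2576\,Kq^2}{p+q}.
\]
Hence $K\ge cm^2\sqrt{p+q}/q^2\ge c\,m^2\gamma^{3/2}\sqrt x/\eps^2$. Finally,
$\gamma^{3/2}=\frac18x^{3/(2(m-1))}\ge\frac18x^{4/d}$ for $d\ge40$.
\end{proof}

If nonlinear rewards are allowed, let $r^j$ equal $1$ except at $b_j$, where it
equals $0$. The vectors $u_j$ are then not needed, and the same proof applies
with $\gamma=1$.

\begin{proof}[Proof of Theorem~\ref{thm:aware}(b)]
Use the same construction with $N=1$ and $\gamma=1$. There is one reward, so
knowing it does not help. Each episode contributes at most $80q^2/(p+q)$ to
$\mathcal I_1$. Hence $K\ge cm^2(L+\eps)/\eps^2$.

For rare rewards, use instead the linear reward $1-r^1$, which pays $1$ exactly
when $s_2=b_1$, and let
$P_1(b_1\mid s_1,(1,y))=v-q\|y-y_1^\star\|^2$ with $q=50\eps$. This probability
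is linear in the same features and lies in $[v/2,1/2]$. We have
$V_0^\star=v$, and \eqref{eq:mse} holds as before. Each episode contributes at
most $16q^2(2/v+2)\le64q^2/v$. Hence $K\ge cm^2v/\eps^2$.
\end{proof}

\section{Fast Rates for Reward-Aware RL}

\begin{proof}[Proof of Theorem~\ref{thm:aware}(a)]
Define $\alpha$ and the finite classes with $\kappa=\eps$. Let $x=L+\eps$ and
$\ell_h=1-\bar r_h$. The quantity $\mathcal L(\pi)=\sum_hJ(\pi,h,\ell_h)$ is
within $H\alpha$ of $H-V_0^\pi(r)$.

\paragraph{The algorithm.}
Round $t$ runs one policy $\pi^t$ for $N=\lceil cH^3\beta x/\eps^2\rceil$
episodes, where $c$ is large. Let $\widehat L_t$ be the empirical mean of
$\sum_h\ell_h(s_h,a_h)$ in that round, and put $u_t=\widehat L_t+x$. Before round
$k$, form \eqref{eq:conf} from all earlier episodes. Call a chain
\emph{admissible} if, for each link $j$ and each round $t<k$, the empirical mean
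of $f_j(s_j,a_j)+g_{j+1}(s_{j+1})$ in round $t$ is at most $5u_t$. Choose
$\pi^k\in\Pi$, and an admissible chain for each $(\pi^k,h,\ell_h)$, to minimize
the sum $B_k$ of the $H$ chain values. After the round, return $\pi^k$ if
$\widehat L_k\le B_k+\eps/2$. Stop in any case at the bound on the number of
rounds derived below. Fewer than $1/\alpha$ episodes are then run.

\paragraph{The good event.}
Write $L_t=\mathcal L(\pi^t)$. By Bernstein's inequality and a union bound, the
following hold in all rounds with probability at least $1-\delta/2$. First,
\begin{equation}\label{eq:bern}
|\widehat L_t-L_t|\le\tfrac\eps{20}\sqrt{1+L_t/x},\qquad\text{and hence}\qquad
0.95\le\frac{u_t}{L_t+x}\le1.05 .
\end{equation}
Second, for all $j$, $w\in\cW$ and $g\in\cG$, the empirical mean $\widehat E$ and
the true mean $E$ of $f_w(s_j,a_j)+g(s_{j+1})$ satisfy $\widehat E\le2E+x$ and
$E\le2\widehat E+x$. Assume these events and that of Lemma~\ref{lem:conf}.

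\paragraph{Correctness.}
Consider a true chain for $(\pi^r,h,\ell_h)$. Let $\pi''$ follow $\pi^t$ through
step $j$ and $\pi^r$ afterwards. The means of $f_j(s_j,a_j)$ and
$g_{j+1}(s_{j+1})$ under $\pi^t$ are each within $H\alpha$ of
$J(\pi'',h,\ell_h)$. By Lemma~\ref{lem:chain}(b),
$J(\pi'',h,\ell_h)\le\mathcal L(\pi'')\le L_t+4H^2\alpha$. So $E\le2L_t+x$ and
$\widehat E\le4L_t+3x\le5u_t$. The true chains for $\pi^r$ are thus admissible,
and $B_k\le L^\star(r)+\eps/20\le x$. If $\pi^k$ is returned, then
$\widehat L_k\le L^\star(r)+0.55\eps\le x$. By \eqref{eq:bern},
$L_k\le L^\star(r)+0.7\eps$, so $\pi^k$ is $\eps$-optimal.

\paragraph{Number of rounds.}
If round $k$ does not return, then
$\widehat L_k-B_k\ge\max\{\eps/2,u_k-2x\}\ge\frac\eps4\sqrt{u_k/x}$. By
\eqref{eq:bern}, $L_k-B_k\ge\frac\eps6\sqrt{u_k/x}$. Put
$z_{t,j}=\E_{\pi^t}\phi_j/\sqrt{u_t}$. By \eqref{eq:link}, one of the $H$ chosen
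chains has
\[
\sum_j|\ip{z_{k,j}}{\Delta_j}|\ge\frac\eps{7H\sqrt x}.
\]
For this chain and $t<k$, admissibility gives
$\E_{\pi^t}[(f_{w_j}+f_{w^\star})(s_j,a_j)+\alpha]\le12u_t$, where
$w^\star=w_j^\star(g_{j+1})$. By Cauchy--Schwarz and Lemma~\ref{lem:conf},
$\sum_{t<k}\ip{z_{t,j}}{\Delta_j}^2\le96\beta/N$. With
$A_{k,j}=\frac\beta{dN}\mathrm{Id}+\sum_{t<k}z_{t,j}z_{t,j}^\top$, we get
$\|\Delta_j\|^2_{A_{k,j}}\le100\beta/N$. Hence
\[
\sum_j\|z_{k,j}\|^2_{A_{k,j}^{-1}}\ge\frac{N\eps^2}{4900H^3\beta x}\ge1 .
\]
Since $\|z_{t,j}\|^2\le1/\eps$, Lemma~\ref{lem:ell} bounds the number of rounds
by $\Ot(dH)$. The total number of episodes is
$\Ot(dHN)=\Ot(DH^4(L+\eps)/\eps^2)$.
\end{proof}

\end{document}
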